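# The continuous multilevel knapsack problem: exact complexity and an approximation scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the zero-sum knapsack interdiction game with $k$ alternating levels, one budget per level, and divisible items. It is known to be polynomially solvable for $k=2$. For every fixed $k\ge3$, we prove that it is strongly $\Sigma^p_{k-2}$-complete. Nevertheless, for fixed $k$ and $\varepsilon$, it can be solved within relative error $\varepsilon$ with a near-linear number of arithmetic operations, without exceeding any budget. The algorithm extends to indivisible items, with an additional error of $\varepsilon^{-O(1)}$ times the largest profit.

**Keywords**— Multilevel programming, Continuous knapsack problem, Polynomial hierarchy, Approximation scheme.

## 1 Model

Knapsack interdiction with indivisible items is $\Sigma_2^p$-complete [2]. It becomes $\Sigma_3^p$-complete when items can be fortified beforehand [9], and it climbs one level of the polynomial hierarchy with each further round [1]. For divisible items, Carvalho, Lodi and Marcotte [3] solved the two-level problem in $O(n^2)$ time by enumerating the follower's critical item (see also [6]). Two questions follow. Does divisibility keep the game tractable when rounds are added? And what does the continuous game then say about the discrete one?

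We consider the *continuous $k$-level knapsack problem*, the relaxation of the game in [1]:

$$(CMK_k)\qquad V=\operatorname*{opt}_{x^k}\ \cdots\ \max_{x^3}\ \min_{x^2}\ \max_{x^1}\ \sum_{i=1}^n p_ix_i^1 \tag{1a}$$

where $x^{k+1}=0$ and level $j$ chooses $x^j$ subject to

$$\sum_{i=1}^n w_i^jx_i^j\le C_j, \tag{1b}$$

$$0\le x_i^j\le 1-x_i^{j+1}\quad\text{for }1\le i\le n. \tag{1c}$$

All data are nonnegative integers. Odd levels belong to a player called Max and even levels to a player called Min. Level 1 packs, level 2 interdicts, level 3 fortifies, and so on. Level $k$, the *leader*, moves first. Given a rational $\tau$, the decision version asks whether $V\ge\tau$ if $k$ is odd, and whether $V\le\tau$ if $k$ is even.

Define the *position* after level $j$ as $x^j$ for odd $j$ and as $\mathbf 1-x^j$ for even $j$. Then Max decreases the position and Min increases it. The value of a position $s\in[0,1]^n$ with $j$ levels left satisfies $V_0(s)=p\cdot s$ and

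$$V_j(s)=\begin{cases}\max\{V_{j-1}(t):\ 0\le t\le s,\ w^j\cdot t\le C_j\}&j\text{ odd},\\ \min\{V_{j-1}(t):\ s\le t\le \mathbf 1,\ w^j\cdot(\mathbf 1-t)\le C_j\}&j\text{ even}.\end{cases} \tag{2}$$

Play starts from $\mathbf 1$ if $k$ is odd and from $\mathbf 0$ if $k$ is even.

We answer both questions for every fixed $k$. Theorem 1 shows that $CMK_k$ is strongly $\Sigma^p_{k-2}$-complete for $k\ge3$. Divisibility is thus worth exactly two levels of the hierarchy, whereas for general multilevel linear programs it is worth one [8, 13]. In particular, one round of fortification makes the problem of [3] strongly NP-complete.

Theorem 2 gives an efficient approximation scheme for every fixed $k$. The published schemes that we know of concern the two-level 0–1 game [2, 4]. Theorem 3 shows that the continuous and 0–1 games have asymptotically equal values when each profit is small compared with $V$, whatever the weights.

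## 2 Exact complexity

Write $a^+=\max\{a,0\}$. Maxima and minima of vectors are taken coordinatewise.

**Lemma 1** *For all $j$, $s$ and $s'$, we have $V_j(s)\le V_j(s')+p\cdot(s-s')^+$. In particular, $V_j$ is continuous and the optima in (2) are attained.*

*Proof.* We use induction on $j$, the case $j=0$ being clear. For odd $j$, let $t$ be an optimal move from $s$. Then $t'=\min\{t,s'\}$ is a move from $s'$. For even $j$, let $t'$ be an optimal move from $s'$. Then $t=\max\{t',s\}$ is a move from $s$. In both cases $(t-t')^+\le(s-s')^+$. □

**Lemma 2** *For fixed $k\ge3$, the decision version of $CMK_k$ belongs to $\Sigma^p_{k-2}$.*

*Proof.* Write $w=w^1$, $v=w^2$ and $R_i(\lambda,\mu)=(p_i-\lambda w_i-\mu v_i)^+$. Dualizing level 1 and then level 2 gives

$$V_2(s)=\min_{\lambda\ge0}\ \big(A(\lambda)-D(\lambda,s)\big),\qquad A(\lambda)=\lambda C_1+\sum_i(p_i-\lambda w_i)^+, \tag{3}$$

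$$D(\lambda,s)=\max_{0\le x\le \mathbf 1-s,\ v\cdot x\le C_2}\ \sum_i(p_i-\lambda w_i)^+x_i=\min_{\mu\ge0}\Big(\mu C_2+\sum_i(1-s_i)R_i(\lambda,\mu)\Big). \tag{4}$$

As in [3], $\lambda$ may be restricted to $0$ and the critical ratios $p_i/w_i$. For each such $\lambda$, we may restrict $\mu$ to $0$ and the ratios $(p_i-\lambda w_i)^+/v_i$. These candidates do not depend on $s$. Hence $V_2(s)\ge\tau$ and $V_2(s)\le\tau$ are Boolean combinations of $O(n^2)$ linear inequalities in $s$.

The decision problem is therefore a sentence about linear inequalities over the reals with $k-2$ alternating quantifier blocks, the first one existential. Sontag [11] proved that deciding such sentences is in $\Sigma^p_{k-2}$. □

Hardness rests on two constructions. The first uses levels 1 and 2 to check a sum of functions $R_i$ on prescribed vertical segments of the $(\lambda,\mu)$-plane.

**Lemma 3** *For $i$ in a finite set $L$, let $r_i(\lambda,\mu)=v_i(\ell_i(\lambda)-\mu)^+$, where $v_i$ is a positive integer and $\ell_i$ is affine with integer coefficients. For $q=1,\dots,M$, where $M\ge3$, let $I_q=[\alpha_q,\beta_q]$ be an interval with integer endpoints on which every $r_i(q,\cdot)$ is affine, and let $\varphi_q$ be affine with integer coefficients. One can construct an integer $\tau$ and levels 1 and 2 of an instance with item set $L\cup F$ such that*

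$$V_2(s)=\tau+\min_{1\le q\le M}\ \max_{\mu\in I_q}\Big(\sum_{i\in L}s_ir_i(q,\mu)-\varphi_q(\mu)\Big) \tag{5}$$

*whenever $s$ vanishes on the set $F$ of added items. The running time and all numbers produced are bounded by a polynomial in $|L|$, $M$ and the largest absolute value of the given integers.*

*Proof.* Let the integer $B\ge1$ bound the absolute values of the endpoints, of the slopes of the $\ell_i$, and of the $\ell_i$ on $[0,M]$. Apply the shear $\mu\mapsto\mu+3B(3M+1-\lambda)$ to all the data. This preserves the right-hand side of (5). Afterwards:

- each $\ell_i$ is decreasing, and positive on $[0,M]$;
- $\alpha_q>6BM$ and $\beta_q-\alpha_q\le2B$;
- each point of $I_q$ exceeds each point of $I_{q+1}$ by an amount in $[B,5B]$.

We specify an item by its function $R_i$. For $i\in L$, take $R_i=r_i$.

*Confining $\mu$.* Let $\sigma_q$ be the slope of $\varphi_q-\sum_{i\in L} r_i(q,\cdot)$ on $I_q$, or $0$ if $I_q$ is a point. Let $H>\sum_{i\in L}v_i+\max_q|\sigma_q|$ be an integer, and set $C_2=(2M-1)H$. For each $q$, add three items with functions

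$$(H-\sigma_q)(\beta_q-\mu)^+,\qquad (H+\sigma_q)(\alpha_q-\mu)^+,\qquad 2H\big(\alpha_q+6B(q-\lambda)-\mu\big)^+ .$$

Let $P_q(\mu)$ be $\mu C_2$ plus the sum of these $3M$ functions at $\lambda=q$. For $\mu$ near $I_q$, only the first two items of an index $q'<q$ contribute, and only the third item of an index $q'>q$. So each $q'\ne q$ contributes slope $-2H$. It follows that $P_q$ has slope $-3H$ just below $\alpha_q$, slope $\sigma_q$ inside $I_q$, and slope $H$ just above $\beta_q$.

The items of $L$ contribute to (4) a slope between $-H$ and $0$. By convexity, the minimum in (4) at $\lambda=q$ is attained in $I_q$. By the choice of $\sigma_q$, the function $P_q+\sum_{i\in L} r_i(q,\cdot)-\varphi_q$ equals an integer constant $c_q$ on $I_q$. Therefore

$$c_q-D(q,s)=\max_{\mu\in I_q}\Big(\sum_{i\in L}s_ir_i(q,\mu)-\varphi_q(\mu)\Big). \tag{6}$$

Evaluation at $\mu=\beta_q$ shows that $c_q$ equals $H\bar c_q$ plus a term independent of $H$, where

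$$\bar c_q=\beta_q+\sum_{q'<q}(\alpha_{q'}+\beta_{q'})+2\sum_{q'>q}\big(\alpha_{q'}+6B(q'-q)\big).$$

We have
$$\bar c_{q+1}-\bar c_q=(\beta_{q+1}-\alpha_{q+1})+(\alpha_q-\alpha_{q+1})-12B(M-q).$$
The first two terms sum to a number in $[B,7B]$, so the second differences of $\bar c$ are at least $6B$. We can thus choose a polynomially bounded $H$ for which $\omega_q=c_{q+1}-2c_q+c_{q-1}$ is positive for $1<q<M$.

*Confining $\lambda$.* Every item created so far has $p_i-\lambda w_i>0$ on $[0,M]$. Let $W_0$ be their total level-1 weight. Set
$$\omega_M=|c_M-c_{M-1}|+1,\qquad C_1=W_0+\omega_M+c_M-c_{M-1}.$$
For each $q$, add an item with function $\omega_q(q-\lambda-q\mu)^+$, where $\omega_1$ is fixed below. These functions are nonnegative and vanish for $\mu\ge1$, so (6) still holds.

On $[0,M]$, the function $A$ is affine between consecutive integers. The sequence $A(q)-c_q$, $1\le q\le M$, has zero second differences, and its last two terms agree. It is therefore a constant, which we call $\tau$.

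Since $D(\cdot,s)$ is convex, $A-D$ is concave between consecutive integers of $[0,M]$. For $\lambda\ge M$, it is a minimum of functions with slopes at least $C_1-W_0>0$. So the minimum in (3) is attained in $\{0,1,\dots,M\}$.

Finally, $\omega_1$ has no effect for $\lambda\ge1$, and taking $\mu=1$ in (4) gives $A(0)-D(0,s)\ge\omega_1-C_2$. With $\omega_1=C_2+A(1)$, the value $\lambda=0$ is no better than $\lambda=1$. Now (3) and (6) yield (5). □

The second construction makes the single budget of level 3 enforce a whole system of equations. Encoding one-in-three satisfiability by ridges in the plane is an idea that Froese and Hertrich [7] used for neural network training. Here the ridges have to be produced by a budget constraint.

**Lemma 4** *Let $S$ be a system of at most $m$ equations $b_a+b_{a'}+b_{a''}=1$ in at most $m$ binary variables. Repetitions are allowed, and every variable occurs. Let $N\ge2$ be an integer, and give each variable a threshold $\theta_a\in\{1/N,\,1-1/N\}$.*

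*In time polynomial in $m$ and $N$, one can construct levels 1 to 3 of an instance, numbers $\tau$ and $\gamma>0$, a set $L$ of items, and distinct items $i(a)\in L$. The data, $\tau$ and $1/\gamma$ are polynomially bounded integers. With $\theta_{i(a)}=\theta_a$, and $\theta_i=1-1/N$ for the other $i\in L$, the following hold.*

*(a) If $b$ solves $S$, and $s_i\ge\theta_i$ for all $i\in L$ except possibly the items $i(a)$ with $b_a=0$, then $V_3(s)\ge\tau$.*

*(b) If $V_3(s)\ge\tau-\gamma$, then $S$ has a solution $b$ such that $s_{i(a)}\ge\theta_a-1/(2N)$ whenever $b_a=1$.*

*Proof.* Number the variables and the equations from 1. We draw at most $4m$ lines, called *tracks*. Variable $a$ has the horizontal track $\ell_a(\lambda)=h_a=10(m+a)$. The three occurrences in equation $c$ receive the slopes $\kappa=-1,1,2$ and the tracks $\ell_{c,\kappa}(\lambda)=\kappa(\lambda-100mc)$. Number all tracks $e=1,2,\dots$, and write $u_e=\ell_e(\lambda)-\mu$.

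Each track $e$ contributes three items to $L$. Their functions $r_i$ are
$$(u_e+2)^+,\qquad 2u_e^+,\qquad (u_e-2)^+,$$
each multiplied by the integer $(N-1)/\theta_i$. The item $i(a)$ is the first item of track $a$. Given a position $t$, let $z_e,z_e',z_e''$ be the ratios $t_i/\theta_i$ of these three items. Put
$$\Lambda(u)=(u+2)^+-2u^++(u-2)^+=(2-|u|)^+.$$
Then $\sum_{i\in L}t_ir_i=(N-1)\big(f+2\sum_eu_e^+\big)$, where

$$f=\sum_e\Big(z_e\Lambda(u_e)+\xi_eu_e^++\zeta_e(u_e-2)^+\Big),\qquad \xi_e=2(z_e+z_e'-1),\quad \zeta_e=z_e''-z_e. \tag{7}$$

We check $f$ on the *probes* $\{q\}\times I_q$ of Table 1.

| Probe | $q$ | $I_q$ | Demand $d_q$ | Tracks at vertical distance $<2$ |
|---|---|---|---|---|
| equation $c$ | $100mc$ | $\{0\}$ | 4 | the three tracks $(c,\kappa)$ |
| junction $(c,\kappa)$ | $100mc+h_a/\kappa$ | $\{h_a\}$ | 2 | $a$ and $(c,\kappa)$ |
| switch $(c,\kappa)$ | $100mc+(h_a+2)/\kappa$ | $[h_a,h_a+2]$ | 2 | $a$ and $(c,\kappa)$ |
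| test $(e,j)$, $j=0,1,2$ | $400m^2+3e+j$ | $\{\ell_e(q)-o_j\}$ | 0 | none |

Table 1: The probes. Here $a$ is the variable of occurrence $(c,\kappa)$, and $(o_0,o_1,o_2)=(2,3,2)$.

The abscissas are distinct positive integers. Indeed, the offsets of junctions and switches from $100mc$ lie in $[-22m,-20]$ for $\kappa=-1$, in $[5m+5,10m+1]$ for $\kappa=2$, and in $[10m+10,22m]$ for $\kappa=1$.

The last column follows from four observations.

- Variable tracks are 10 apart and have height at least 20.
- At a junction or switch of $c$, the three tracks of $c$ are at least 10 apart.
- The probes of $c$ have heights in $[0,22m]$, and there the tracks of other equations have absolute height at least $78m$.
- For $\lambda\ge400m^2$, the tracks keep a fixed vertical order and are at least 10 apart, since their intercepts differ by at most $300m^2$.

These observations also show that every $r_i$ is affine on every switch.

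Apply Lemma 3 with $M=400m^2+12m+2$ and $\varphi_q=(N-1)(d_q+2\sum_eu_e^+)$ on each probe. For unused $q$, take $I_q=\{0\}$ and $\varphi_q=0$. A probe then contributes $(N-1)\max_{I_q}(f-d_q)$ to the minimum in (5), and an unused $q$ contributes a nonnegative term.

Let $Q$ be the set of probes other than switches. Each of them is a point $(q,\mu_q)$. Define level 3 by

$$C_3=\sum_{q\in Q}\varphi_q(\mu_q),\qquad w_i^3=\sum_{q\in Q}r_i(q,\mu_q)\ \ (i\in L),\qquad w_i^3=p_iC_3/\gamma\ \ (i\in F).$$

For a position that vanishes on $F$, the level-3 budget says exactly that

$$\sum_{q\in Q}\big(f(q,\mu_q)-d_q\big)\le0. \tag{8}$$

To prove (a), set $z_a=b_a$, and set $z_{c,\kappa}=1-b_a$ for each occurrence $(c,\kappa)$ of $a$. Set $z_e''=z_e$, $z_e'=1-z_e$, and $t=0$ on $F$. Then $t\le s$ and $f=\sum_ez_e\Lambda(u_e)$. By Table 1, $\max_{I_q}f=d_q$ on every probe. So $t$ satisfies (8), and $V_2(t)=\tau$.

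To prove (b), take a move $t\le s$ with $V_2(t)\ge\tau-\gamma$. The budget gives $\sum_{i\in F}p_it_i\le\gamma$. By Lemma 1, we may set $t=0$ on $F$ and retain $V_2(t)\ge\tau-2\gamma$. Hence $\max_{I_q}f\ge d_q-2\gamma$ on every probe. Together with (8), this gives $|f-d_q|\le2M\gamma$ on $Q$.

Write $\approx$ for equality up to $\gamma$ times a fixed polynomial in $m$. At the three test points of a track $e$, the function $f$ agrees with the affine function
$$f_e=\sum_{e'}\big(\xi_{e'}u_{e'}+\zeta_{e'}(u_{e'}-2)\big),$$
where $e'$ ranges over $e$ and the tracks above it for $\lambda\ge400m^2$. These points are not collinear and have polynomially bounded integer coordinates. By Cramer's rule, all coefficients of $f_e$ are $\approx0$.

Subtract the corresponding function of the next track above $e$, if there is one. All coefficients of $\xi_eu_e+\zeta_e(u_e-2)$ are then seen to be $\approx0$. Evaluating at $\lambda=0$, with $u_e=2$ and with $u_e=0$, gives $\xi_e\approx0$ and $\zeta_e\approx0$.

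Thus $f\approx\sum_ez_e\Lambda(u_e)$ on all probes. A junction gives $z_a+z_{c,\kappa}\approx1$. At the endpoints of the corresponding switch, $f\approx2z_a$ and $f\approx2z_{c,\kappa}$. Both numbers are nonnegative, and the larger is at least 2 up to the same kind of error. So $z_a\approx b_a$ and $z_{c,\kappa}\approx1-b_a$ for some $b_a\in\{0,1\}$. The equation probes give $\sum_\kappa z_{c,\kappa}\approx2$.

Choose $1/\gamma$ to be a sufficiently large polynomial in $m$ and $N$. Then $b$ solves $S$, and $s_{i(a)}\ge\theta_az_a\ge\theta_a-1/(2N)$ whenever $b_a=1$. □

**Theorem 1** *For every fixed $k\ge3$, the decision version of $CMK_k$ is $\Sigma^p_{k-2}$-complete, even if all numbers are written in unary. Moreover, $CMK_k$ has no fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$.*

*Proof.* Membership is Lemma 2. For hardness, take a quantified Boolean formula with variable blocks $Y_k,\dots,Y_3$, in this order, where odd blocks are existential and even blocks are universal. Deciding its truth is $\Sigma^p_{k-2}$-complete for odd $k$ and $\Pi^p_{k-2}$-complete for even $k$ [12]. Assume that each block has $\nu\ge1$ variables, and let $N=2\nu+3$.

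Call $Y_k,\dots,Y_4$ the *outer* blocks, and identify an assignment with its set of true literals. A set $X$ of outer literals is *good* if at least one of the following holds:

- $X$ contains both literals of a universal variable;
- $X$ contains an assignment to all outer variables that some choice of $Y_3$ extends to a satisfying assignment.

Supersets of good sets are good, and goodness is an NP property. The standard reductions to 3-satisfiability and then to one-in-three satisfiability [10] only add auxiliary variables. They give a system $S$, with one distinguished variable per outer literal, whose solutions project exactly onto the incidence vectors of good sets.

Apply Lemma 4 with threshold $1/N$ for the variables of universal literals and $1-1/N$ for all others. We identify each outer literal with its item. Call the universal literals *low* and all other items of $L$ *high*.

For $4\le j\le k$, set $C_j=\nu$, and give level-$j$ weight 1 to the $2\nu$ literals of $Y_j$. All other weights at these levels are zero, except at level $k$. If $k$ is odd, low items have weight $4N\nu$ there. If $k$ is even, high items have weight $N\nu$ there. For $k=3$ nothing is added.

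*Suppose the formula is true.* At each odd level $j\ge5$, Max chooses an assignment to $Y_j$ and lowers its false literals to 0. If $j=k$, Max also lowers all low items to 0. Nothing else is changed, and these moves are feasible.

High items start at 1 if $k$ is odd. If $k$ is even, the leader's budget forces them to at least $1-1/N$. They stay at least that large unless Max lowers them.

After an even level $j\ge4$, the positions of the literals of $Y_j$ sum to at least $\nu$. Hence at least $\nu$ of them have position at least $1/N$, and this persists until level 3. These literals either include a complementary pair or form an assignment to $Y_j$. Max answers assignments according to a winning strategy for the formula, and chooses arbitrary assignments once a complementary pair has appeared. When level 3 is reached, the literals with $s_i\ge\theta_i$ form a good set. Lemma 4(a) gives $V\ge\tau$.

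*Suppose the formula is false.* At each even level $j\ge4$, Min chooses an assignment to $Y_j$ and raises its true literals to 1. If $j=k$, Min also raises all high items to 1. Nothing else is changed, and these moves are feasible.

Call a literal *available* if $s_i\ge\theta_i-1/(2N)$. After the leader's move, a low item that Min has not raised has position at most $1/(4N)$, so it is unavailable. After an odd level $j\ge5$, at most $\nu$ literals of $Y_j$ are available, because $(\nu+1)(1-3/(2N))>\nu$. No other literal of $Y_j$ becomes available before level 3.

If these literals form an assignment, Min answers it according to a winning strategy. Otherwise they contain no assignment to $Y_j$, and Min continues with arbitrary assignments. When level 3 is reached, the set of available literals is not good, and neither is any subset of it. Lemma 4(b) gives $V\le\tau-\gamma$.

All data and $1/\gamma$ are polynomially bounded, which proves the first claim. Relative error $\gamma/(3\sum_ip_i)$ distinguishes the two cases, which proves the second. □

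Zero weights are not essential to this result. Replace each $w_i^j$ by $Kw_i^j+1$ and each $C_j$ by $KC_j+n$. Every old move remains feasible, and every new move is within $\ell_1$-distance $n/K$ of an old one. By Lemma 1 and induction, $V$ changes by at most $kn\max_ip_i/K$, which is below $\gamma/3$ for a polynomially bounded $K$.

## 3 An approximation scheme

Simply rounding the data does not work, since the value can be very sensitive to Min's budgets.

**Example 1** *Let $k=2$, $n=1$, $w_1^1=0$ and $p_1=w_1^2=M$. The budgets $C_2=M$, $M-1$ and $(1-\varepsilon)M$ give the values $0$, $1$ and $\varepsilon M$, respectively.*

We keep the budgets exact and group the items instead. Grouping by rounded ratios or by rank is classical (see, e.g., [5]). Our groups are built so that any move, at a small loss, can be made feasible regardless of which items are used within each group.

By Lemma 1, items of zero profit affect no $V_j$, and no player needs to spend on them. We delete them. For a set $G$ of items, let $p_G(s)=\sum_{i\in G}p_is_i$ be the *mass* of $s$ on $G$, and write $p_G=p_G(\mathbf 1)$.

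Fix a scale $U>0$ and an accuracy $\eta\le1/3$ with $1/\eta$ a positive integer. We construct successively finer partitions $\mathcal P_0,\dots,\mathcal P_k$ of the items, where $\mathcal P_0$ has a single class.

To obtain $\mathcal P_j$, put $\delta=\eta/|\mathcal P_{j-1}|$ and sort each class $K\in\mathcal P_{j-1}$ by nonincreasing *density* $\rho_i=w_i^j/p_i$. Let $R$ be the least integer with $(1+\delta)^{-R}\le\delta^2$. To *cut $K$ at $\rho$* means to separate, for each $r=0,\dots,R$, the items of density greater than $\rho(1+\delta)^{-r}$ from the others. Each resulting group is of one of three kinds:

- *heavy*: all its densities exceed $\rho$;
- *light*: all its densities are at most $\delta^2\rho$;
- *narrow*: its densities are within a factor $1+\delta$ of each other.

If $j$ is odd, cut every class at $C_j/(\eta U)$.

If $j$ is even, first *mark* some items of each class. Mark the last item. For $b=1,\dots,\lceil2/\delta\rceil$, also mark the first item, if any, at which the cumulative profit reaches $b\delta U$. Split the sorted list just before and just after each marked item, and cut it at the density of each marked item.

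In both cases a class splits into $O(\delta^{-3})$ groups. Hence, for fixed $k$, we have $|\mathcal P_k|\le T$ for an integer $T=\eta^{-O(1)}$ that depends only on $k$ and $\eta$. For a vector $y$ indexed by $\mathcal P_j$ and a class $K\in\mathcal P_{j-1}$, write $y_K=\sum_{G\subseteq K}y_G$.

**Lemma 5** *Let $j$ be odd, and let the position $t$ satisfy the budget of level $j$. There are numbers $0\le y_G\le\min\{p_G(t),U\}$, $G\in\mathcal P_j$, such that every position with masses at most $y_G$ satisfies this budget, and*
$$\sum_{K\in\mathcal P_{j-1}}\big(\min\{p_K(t),U\}-y_K\big)^+\le3\eta U.$$

*Proof.* Scale $t$ down on each class $K$ to mass $\min\{p_K(t),U\}$, and call the result $\hat t$. Its total mass is at most $\eta U/\delta$. Put $y_G=0$ on heavy groups and $y_G=p_G(\hat t)/(1+2\delta)$ on the others.

A position with masses at most $y_G$ has weight at most $\delta C_j/(1+2\delta)$ on the light groups and at most $(1+\delta)C_j/(1+2\delta)$ on the narrow groups. So it satisfies the budget. Since $t$ satisfies the budget, its mass on heavy groups is at most $\eta U$. Division by $1+2\delta$ loses at most a further $2\eta U$. □

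**Lemma 6** *Let $j$ be even, and let the position $t$ satisfy the budget of level $j$. There are numbers $p_G(t)\le y_G\le p_G$, $G\in\mathcal P_j$, each at most $2U$ or equal to $p_G$, such that every position with masses at least $y_G$ satisfies this budget, and*
$$y_K\le p_K(t)+3\delta U\qquad\text{for all }K\in\mathcal P_{j-1}\text{ with }p_K(t)<U.$$

*Proof.* The budget is a lower bound on the weight of the position. It therefore suffices to choose $y$ so that, on each class $K$, any position $\tilde t$ with masses at least $y_G$ weighs at least as much as $t$. If $p_K(t)\ge U$ or $p_K\le p_K(t)+\delta U$, take $y_G=p_G$ throughout $K$.

Otherwise, add mass $\delta U$ to $t$ by filling the items of $K$ in sorted order. Let $i$ be the last item raised, and let $h$ be the first marked item at or after $i$. The items before $i$ are now full, so their total profit is less than $2U$. By the marking rule, the items from $i$ up to but excluding $h$ have total profit less than $\delta U$. Fill these as well, and call the result $\hat t$.

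Put $y_G=p_G(\hat t)$ for the groups up to and including $\{h\}$. For later groups, put $y_G=\min\{(1+\delta)p_G(t),\,p_G\}$. Then $y_K\le p_K(t)+3\delta U\le2U$.

The groups before $h$ are full in $\hat t$, and $\{h\}$ is a singleton. So $\tilde t\ge\hat t$ on all items up to $h$, and on these items $\tilde t$ outweighs $t$ by at least $\delta U\rho_h$.

Since $K$ was cut at $\rho_h$, every later group is narrow or has densities at most $\delta^2\rho_h$. On a narrow group, $\tilde t$ is full or has at least $1+\delta$ times the mass of $t$, so it weighs at least as much as $t$. On all the remaining groups together, $t$ weighs at most $\delta^2\rho_hU$. The surplus on the items up to $h$ covers this amount. □

We compare versions of the game in which all positions are restricted to one of three *boards*, each with a *mesh*:

- the *cube* $[0,1]^n$, of mesh $0$;
- the *binary board* $\{0,1\}^n$, of mesh $p_{\max}=\max_ip_i$;
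- the *grid*, of mesh $\eta U/T$. Its positions are constant on each class $G\in\mathcal P_k$, and their mass on $G$ is either $p_G$ or a multiple of $\eta U/T$ not exceeding $3U$.

A board of mesh at most $\pi$ has the following property. Let $G$ be a class of some $\mathcal P_j$, and let $y\in[0,p_G]$ satisfy $y\le2U$ or $y=p_G$. Without leaving the board, a mass on $G$ above $y$ can be brought into $[y-\pi,y]$ by decreasing coordinates in $G$. Likewise, a mass below $y$ can be brought into $[y,y+\pi]$ by increasing them. On the two finite boards, one moves a step at a time until $y$ is reached or crossed. A grid step longer than the mesh has both ends at mass at least $3U$, so it cannot cross a value $y\le2U$.

The *truncated game* has payoff $\min\{p\cdot s,U\}$. On any board, its values are the minima of $U$ and the untruncated values. Define
$$\Delta_j(s,s')=\sum_{G\in\mathcal P_j}\big(\min\{p_G(s),U\}-p_G(s')\big)^+ .$$

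**Lemma 7** *Let $W_j$ and $W_j'$ be the value functions of the truncated game on two boards of mesh at most $\pi$, and let $E=3\eta U+T\pi$. For positions $s$ and $s'$ on the respective boards,*
$$W_j(s)\le W_j'(s')+\Delta_j(s,s')+jE.$$
*Consequently, the values of the two truncated games differ by at most $kE$. An optimal first move on either board can be translated into a feasible first move on the other, whose truncated value is worse by at most $kE$.*

*Proof.* The case $j=0$ is immediate. For the induction step, we take an optimal move on one board and imitate it on the other. It suffices to obtain moves $t$ from $s$ and $t'$ from $s'$ with

$$\Delta_{j-1}(t,t')\le\Delta_j(s,s')+E, \tag{9}$$

where $t$ is optimal if $j$ is odd, and $t'$ is optimal if $j$ is even. Let $\Delta_G$ denote the term of $G$ in $\Delta_j(s,s')$.

For odd $j$, apply Lemma 5 to an optimal $t$. Obtain $t'$ from $s'$ by bringing each mass above $y_G$ into $[y_G-\pi,y_G]$. This move is feasible. Since $y_G\le\min\{p_G(s),U\}$, every group satisfies
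$$y_G-p_G(t')\le\pi+\Delta_G.$$
Summing over the groups and adding the loss in Lemma 5 gives (9).

For even $j$, apply Lemma 6 to an optimal $t'$. Obtain $t$ from $s$ by bringing each mass below $y_G$ into $[y_G,y_G+\pi]$. This move is feasible. Since $y_G\ge p_G(s')$, every group satisfies
$$\min\{p_G(t),U\}\le y_G+\pi+\Delta_G.$$
A class $K$ with $p_K(t')\ge U$ contributes nothing to $\Delta_{j-1}(t,t')$. Any other class contributes at most $3\delta U+\sum_{G\subseteq K}(\pi+\Delta_G)$. This gives (9).

The last two claims follow because both games start from the same position, where $\Delta_k=0$, and the two boards can be interchanged. □

We also need to recognize the case $V=0$. Let $W\ge2$ bound all the data. Call item $i$ *alive* at level $j$ if no odd level $j'\le j$ has $C_{j'}=0<w_i^{j'}$. Consider two conditions:

1. $k$ is odd and some item is alive at level $k$.
2. At some even level $j$, the alive items have total level-$j$ weight greater than $C_j$.

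If neither holds, Min can raise exactly the items that are not alive to 1 at each turn. Each of them is later forced back to 0, as is any item that starts at 1. So $V=0$, and an optimal first move is known.

If either holds, an alive item has position at least $1/(nW)$ at some stage. At each later turn Max can keep a fraction $1/W$ of it and discard everything else. Hence $V\ge(nW)^{-k}$.

Algorithm CMK (Figure 1) searches for the right scale $U$ and solves the game on the grid.

```
Algorithm CMK
1: delete the items of zero profit
2: if V = 0 then return 0 and an optimal first move
3: η := 1/⌈64k/ε⌉;  U := 2(p_1 + ... + p_n)
4: loop
5:    construct P_0, ..., P_k for the scale U
6:    g := value of the truncated game on the grid (backward induction)
7:    if g ≥ 3U/16 then
8:       translate an optimal first move from the grid to the cube
9:       return g and this move
10:   end if
11:   U := U/2
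12: end loop
```

Figure 1: Approximation scheme for $CMK_k$.

**Theorem 2** *Fix $k$, and let $0<\varepsilon\le1/2$. Algorithm CMK returns a number within $\varepsilon V$ of $V$. It also returns a feasible leader's decision whose value, under optimal play at all later levels, is within $\varepsilon V$ of $V$. It performs*
$$O\Big(\big(n\log n+2^{\varepsilon^{-O(1)}}\big)\log(nW)\Big)$$
*arithmetic operations, on numbers of length polynomial in the input size and $1/\varepsilon$. The implied constants depend only on $k$.*

*Proof.* Assume $V>0$. For the grid and the cube, $kE=4k\eta U\le\varepsilon U/16$. Initially $V\le U/2$. While this inequality holds, Lemma 7 gives $|g-V|\le kE$. If the test at Step 7 fails, then $V<U/4$, so the inequality survives Step 11. Since $V\ge(nW)^{-k}$, there are $O(\log(nW))$ iterations.

At termination $V\ge U/8$, so $2kE\le\varepsilon V$. By Lemma 7, the truncated value of the returned move is within $2kE$ of $V$. It is therefore less than $U$, and equals the untruncated value.

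Each iteration sorts and groups the items $k$ times, and adds up the profits and weights of each class. The grid has at most $(3T/\eta+2)^T=2^{\varepsilon^{-O(1)}}$ positions. Backward induction examines each pair of positions once per level. □

We close this section with the dependence on $\varepsilon$. The reduction in Theorem 1 has an inverse polynomial gap. For $k\ge3$, a scheme running in time $2^{\varepsilon^{-o(1)}}$ times a polynomial would thus decide satisfiability of formulas of length $m$ in time $2^{m^{o(1)}}$. Unless this is possible, the bound $2^{\varepsilon^{-O(1)}}$ has the right form. Our exponent of $1/\varepsilon$ grows exponentially with $k$, and we do not know whether a scheme exists when $k$ is part of the input.

## 4 Generalization to indivisible items

Let $V^{01}$ be the value of (1) when all variables are binary. This is the $\Sigma_k^p$-complete game of [1]. Relaxing integrality helps both players, so $V$ is in general neither an upper nor a lower bound on $V^{01}$. Lemma 7 compares the two values nonetheless, with no assumption on weights or budgets.

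**Theorem 3** *Fix $k$, and let $0<\varepsilon\le1/2$. There is a number $c=\varepsilon^{-O(1)}$, depending only on $k$ and $\varepsilon$, such that every instance satisfies*
$$|V^{01}-V|\le\varepsilon V+c\,p_{\max}.$$
*Within the time bound of Theorem 2, one can compute a feasible binary leader's decision whose value in the 0–1 game is within $\varepsilon V+c\,p_{\max}$ of $V^{01}$.*

*Proof.* The proof of Lemma 1 also applies to the binary board, so we may again delete the items of zero profit. The claim is trivial if no item remains.

Take $\eta$ as in Algorithm CMK. Let $U_0$ be the algorithm's final scale, or $0$ if $V=0$. Then $2V\le U_0\le8V$. Construct the partitions and solve the grid game once more, with
$$U=U_0+16kTp_{\max}.$$
All three boards have mesh at most $\pi=\eta U/T+p_{\max}$. For this $\pi$,
$$kE\le\varepsilon U/16+kTp_{\max}\le U/8 .$$

Lemma 7 gives $\min\{V^{01},U\}\le V+kE\le5U/8$. So truncation has no effect on $V^{01}$, and $|V^{01}-V|\le kE$.

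Translate an optimal first move from the grid to the binary board. By Lemma 7, its truncated value is within $2kE$ of $V^{01}$. That value is at most $7U/8$, so it equals the untruncated value. Finally, $2kE\le\varepsilon V+4kTp_{\max}$, and we take $c=4kT$. □

In summary, for fixed $k$, the ratio $V^{01}/V$ tends to 1 as $p_{\max}/V$ tends to 0, uniformly over all weights and budgets. On such instances the $k$-level 0–1 game can be solved almost optimally with a near-linear number of arithmetic operations.
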